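# Field-Scheduled Magnetorquer Feedback Needs Exactly Two Field Derivatives for Tuning-Free Local Attitude Stabilization in Nonplanar Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work we determine how much a magnetorquer feedback must know about the geomagnetic field to stabilize an inertial attitude without tuning. The field along the orbit is a trigonometric polynomial bounded away from zero. The feedback is scheduled on a periodic clock, the field, and its first $r$ time derivatives. For $r=2$ we construct a static attitude plus rate feedback and a dynamic attitude only feedback. Both give local exponential stability for all positive gains, every inertia matrix, and every field not contained in a plane. This covers the tilted dipole on all circular orbits below geosynchronous altitude. For $r\le1$, no scheduled feedback of any dimension stabilizes for all nonplanar fields, even if the inertia is known. If planar fields are admitted too and the inertia is known, the least order is three. The lower bounds range over general trigonometric fields, not only dipole fields.

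## 1. Introduction

A magnetorquer produces no torque along the local geomagnetic field. A spacecraft with no other actuators can therefore be stabilized about three axes only because the field turns along the orbit (see the survey [2]).

Lovera and Astolfi [3, 4] exploited this motion by averaging, with proportional derivative laws scaled by a small parameter $\epsilon$. Celani [1] made such laws robust to the inertia matrix. He proved local exponential stability, with and without rate measurements, for $0<\epsilon<\epsilon^*$. The threshold $\epsilon^*$ depends on the field and on known lower and upper bounds for the moments of inertia, and it is hard to compute [5]. The sampled version in [6] also needs a small parameter.

Other designs avoid inertia data through adaptation [7], or avoid advance knowledge of the field through a Riccati equation integrated on board [8]. Global exponential stability is known for detumbling, where the attitude is not regulated [9]. Field prediction has been used to speed up detumbling [10], and sliding surfaces have been adjusted to make the required torque realizable [11]. For linear systems with a persistently excited input, the gain can be independent of the excitation level in the neutrally stable case, whereas the stabilizers of the double integrator in [12, 13] depend on it.

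In this work we ask whether the small parameter and the inertia bounds of [1] can be removed altogether, and at what price. We consider finite-dimensional feedbacks scheduled on a periodic clock and on the field $B$ and its first $r$ derivatives, and we call $r$ the order. The laws of [1] have order zero. For fields that are trigonometric polynomials bounded away from zero, we prove the following.

1. Two laws of order two, one of them without rate measurements, give local exponential stability for every inertia matrix, all positive gains, and every nonplanar field (Theorems 2 and 5).
2. If a law of order at most one stabilizes a given spacecraft for one field, then it is exponentially unstable for some nonplanar field that obeys the same strict bounds on $B$, $\dot B$, $\ddot B$ (Theorem 7). A finite record of past values of $B$ and $\dot B$ does not help when $\ddot B$ is unrestricted (Theorem 10).
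3. On the whole class of fields allowed by the averaging condition of [1], which includes planar ones, order two is impossible. Order three suffices when the inertia is known (Theorems 6 and 7).

The designs rest on one observation: angular momentum directed along $B\times\dot B$ can be varied arbitrarily by magnetic torques. The proof of the lower bound shows that every order-two law that works for all nonplanar fields uses this mechanism. To our knowledge, neither the designs nor the lower bounds have appeared before.

Section 2 recalls the model. Section 3 presents the control laws and Section 4 the lower bounds. Section 5 gives an example, and two auxiliary lemmas are proved in the Appendix.

### 1.1. Notations

The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm. The identity matrix is $I$, and $a^\times b=a\times b$. A trigonometric polynomial is a finite linear combination of constants and sinusoids with arbitrary real frequencies. Exponential stability is always uniform in the initial time.

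## 2. Modeling

We use the model of [1]. The unit quaternion $q=[q_v^T\ q_4]^T$ describes the body frame relative to the inertial frame, with attitude matrix
$$A(q)=(q_4^2-q_v^Tq_v)I+2q_vq_v^T-2q_4q_v^\times .$$
Let $\omega$ be the body rate, $J=J^T>0$ the inertia matrix, $m_{coils}$ the coil moment, and $B(t)$ the field in the inertial frame. Then
$$\dot q=\frac12\begin{bmatrix}q_4I+q_v^\times\\-q_v^T\end{bmatrix}\omega,\qquad J\dot\omega=-\omega^\times J\omega+m_{coils}\times A(q)B(t).\tag{1}$$
The target is $(q,\omega)=(\bar q,0)$ with $\bar q=[0\ 0\ 0\ 1]^T$. Near it we use $(q_v,\omega)$ as coordinates.

**Assumption 1.** $B$ is a trigonometric polynomial and $\inf_t\|B(t)\|>0$.

From now on, a *field* is a function satisfying Assumption 1. It is *planar* if its values span a two-dimensional subspace, and *nonplanar* if they span $\mathbb R^3$. The averaging condition of [1] is
$$\lim_{T\to\infty}\frac1T\int_0^TB^\times (B^\times)^Tdt>0 .\tag{2}$$
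It says that $B\times v\equiv0$ only for $v=0$. So (2) holds exactly for planar and nonplanar fields.

On a circular orbit of radius $R$ and rate $n$, the dipole model gives
$$B(t)=\frac{\mu_m}{R^3}\big(3\hat r(t)\hat r(t)^T-I\big)\hat m(t).\tag{3}$$
Here $\mu_m$ is the dipole strength and $\hat r$ is the unit position vector. The unit vector $\hat m$ turns about the Earth's axis at rate $\omega_e>0$, with coelevation $\theta_m\approx170^\circ$.

**Lemma 1.** *If $n>\omega_e$ and $\sin\theta_m\cos\theta_m\ne0$, then (3) is a nonplanar field, for every inclination.*

*Proof.* The matrix $3\hat r\hat r^T-I$ has eigenvalues $2,-1,-1$, so $\|B\|\ge\mu_m/R^3$. Its frequencies lie in $\{0,\pm2n\}$, and those of $\hat m$ lie in $\{0,\pm\omega_e\}$. The nine sums are distinct because $n>\omega_e$. Hence $v^TB\equiv0$ implies
$$v^T\big(3\hat r(t)\hat r(t)^T-I\big)\hat m(s)=0\quad\text{for all }t,s.$$
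The vectors $\hat m(s)$ span $\mathbb R^3$ and the matrix is invertible, so $v=0$. ∎

A planar field arises, for example, on a polar orbit when the tilt of the dipole is neglected.

## 3. Control design

Apply the preliminary control
$$m_{coils}=A(q)\,\frac{B\times\tau}{\|B\|^2}.\tag{4}$$
If $B^T\tau=0$, the resulting torque is $A(q)\tau$. Each $\tau$ below is linear in the state, so the linear approximation of (1), (4) is
$$\dot q_v=\tfrac12\omega,\qquad J\dot\omega=\tau .\tag{5}$$
All coefficients will be smooth and bounded, with bounded derivatives. By [14, Theorem 4.13], it then suffices to prove exponential stability of the linear approximation.

Fix any $P>0$ and two smooth $P$-periodic scalar functions $\chi_1,\chi_2$, neither identically zero, with
$$\chi_1=0\ \text{ on }[P/2,P],\qquad \chi_2=0\ \text{ on }[0,P/2].$$
The period $P$ need not be related to the orbit. Define
$$\nu=B\times\dot B,\qquad f=\chi_1\nu,\qquad F=\chi_2B^\times .$$
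Since $\dot\nu=B\times\ddot B$ and $\chi_1\chi_2=0$, we have
$$B^Tf=B^T\dot f=0,\qquad B^TF=0,\qquad F^TJ^{-1}f=0\ \text{ for every }J.\tag{6}$$

If $B$ is nonplanar, then $\nu^Tv\equiv0$ only for $v=0$. Otherwise, take the third coordinate axis along $v$. The Wronskian $B_1\dot B_2-B_2\dot B_1$ then vanishes identically, so the analytic functions $B_1,B_2$ are linearly dependent, a contradiction. Thus, for nonplanar fields, Lemma 12 of the Appendix applies to both $f$ and $F$.

### 3.1. State feedback

The first law is proportional derivative, with time-varying matrix gains.

**Theorem 2.** *Let $K=ff^T$ and*
$$\tau=-k_1\dot K q_v-\Big(\frac{k_1}{2}K+k_2FF^T\Big)\omega .\tag{7}$$
*For all $k_1,k_2>0$, every $J=J^T>0$ and every nonplanar field, the equilibrium $(\bar q,0)$ of (1), (4), (7) is locally exponentially stable.*

*Proof.* By (6), $B^T\tau=0$. Along (5),
$$\tau=-k_1\frac{d}{dt}(Kq_v)-k_2FF^T\omega .$$
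Set $w=\omega+k_1J^{-1}Kq_v$. This change of variables is bounded and has a bounded inverse. By (6), $F^T\omega=F^Tw$, so the closed loop becomes
$$J\dot w=-k_2FF^Tw,\qquad 2J\dot q_v=-k_1ff^Tq_v+Jw .\tag{8}$$
The first system is exponentially stable by Lemma 12(i) with $M=J/k_2$. The second, with $w=0$, is exponentially stable by the same lemma with $M=2J/k_1$. A cascade of exponentially stable linear systems with bounded coupling is exponentially stable. ∎

**Remark 3.** During the first half of each period, the law gives the spacecraft momentum along $B\times\dot B$, uses it to turn toward the target, and removes it again. In the linear approximation the removal is exact for every $J$. During the second half, the law only damps. The proportional gain $k_1\dot K$ has zero mean, so the average stiffness on which [1, 3, 4] rely is absent.

**Remark 4.** The decay rate and the region of attraction depend on $J$, the gains and the field. The derivatives $\dot B,\ddot B$ can be obtained from an orbit and field model. For given $J$, gains and field, sufficiently small errors in them preserve exponential stability. As in [1], coil saturation leaves the linear approximation unchanged.

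### 3.2. Output feedback

The rate can be replaced by passive filters, as is done for fully actuated spacecraft in [15]. The law below has four states, like the output feedback of [1].

**Theorem 5.** *Let $\zeta\in\mathbb R$, $\delta\in\mathbb R^3$, $z=\delta-F^Tq_v$, and*
$$\begin{aligned}\dot\zeta&=-\alpha\zeta-f^Tq_v,\\ \dot\delta&=-\lambda z+\dot F^Tq_v,\\ \tau&=k_1\dot f\zeta-k_1f(\alpha\zeta+f^Tq_v)+k_2Fz .\end{aligned}\tag{9}$$
*For all $k_1,k_2,\alpha,\lambda>0$, every $J=J^T>0$ and every nonplanar field, the equilibrium $(q,\omega,\zeta,\delta)=(\bar q,0,0,0)$ of (1), (4), (9) is locally exponentially stable.*

*Proof.* Again $B^T\tau=0$ by (6). Along the linear approximation,
$$\tau=k_1\frac d{dt}(f\zeta)+k_2Fz,\qquad \dot z=-\lambda z-\tfrac12F^T\omega .$$
Set $w=\frac12(\omega-k_1J^{-1}f\zeta)$. By (6), $\frac12F^T\omega=F^Tw$. Therefore
$$\begin{aligned}2J\dot w&=k_2Fz,&\dot z&=-\lambda z-F^Tw,\\ 2J\dot q_v&=k_1f\zeta+2Jw,\quad&\dot\zeta&=-\alpha\zeta-f^Tq_v .\end{aligned}$$
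Lemma 12(ii) applies to the first row with $M=2J/k_2$. It applies to the second row, with $w=0$, with $M=2J/k_1$. The cascade argument completes the proof. ∎

### 3.3. Planar fields

For a planar field, $\nu$ has a fixed direction and a second way of varying the momentum is needed. Put
$$c=\nu\times B,\qquad g=2\dot B\times\nu+\dot\nu\times B,\qquad H=\chi_1[\,g\ \ \nu\,].$$
With a controller state $\zeta\in\mathbb R^2$, define
$$\begin{gathered}\rho=\chi_1\zeta_1,\qquad \xi=2Jq_v-\rho c,\qquad \dot\zeta=-\zeta-H^T\xi,\\ \eta=\frac d{dt}(\rho c)+H\zeta,\qquad \tau=\dot\eta-FF^T\omega .\end{gathered}\tag{10}$$
The derivatives in (10) are expanded using the equation for $\dot\zeta$ and the rule $\dot q_v=\omega/2$. Thus $\eta$ is linear in $(q_v,\zeta)$ and involves $B,\dot B,\ddot B$. The torque $\tau$ is linear in $(q_v,\omega,\zeta)$ and involves one more derivative of $B$. Unlike (7) and (9), this law uses $J$.

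**Theorem 6.** *For every field satisfying (2), the equilibrium $(q,\omega,\zeta)=(\bar q,0,0)$ of (1), (4), (10) is locally exponentially stable.*

*Proof.* We have $\eta=\eta_0+f\zeta_2$, where
$$\eta_0=\dot\rho\,\nu\times B+\rho\,(2\dot\nu\times B+\dot B\times\nu).$$
Taking triple products gives
$$B^T\eta_0=\rho\|\nu\|^2,\qquad \dot B^T\eta_0=\dot\rho\|\nu\|^2+2\rho\,\nu^T\dot\nu=\frac d{dt}(B^T\eta_0).$$
Hence $B^T\dot\eta_0=0$, and $B^T\tau=0$ by (6).

Set $w=\omega-J^{-1}\eta$. Since $\chi_2\eta=0$, the linear approximation is the cascade
$$J\dot w=-FF^Tw,\qquad \dot\xi=H\zeta+Jw,\qquad\dot\zeta=-\zeta-H^T\xi .$$
By Lemma 12, it remains to show that $g^Tv\equiv\nu^Tv\equiv0$ forces $v=0$. This is already known for nonplanar fields.

For a planar field, choose coordinates with $B_3\equiv0$. Then $\nu=(0,0,\nu_3)^T$ with $\nu_3\not\equiv0$, so $v$ lies in the plane of $B$. If $v\neq0$, take the second axis along $v$. The condition $g^Tv\equiv0$ reads $\dot\nu_3B_1=2\nu_3\dot B_1$. On an interval where $B_1\ne0$, it follows that
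$$\frac{d}{dt}\frac{B_2}{B_1}=\frac{\nu_3}{B_1^2}$$
is a nonzero constant $\gamma$. By analyticity, $B_2=(\gamma t+\gamma_0)B_1$ for all $t$. The right side is unbounded because $B_1$ is a nonzero trigonometric polynomial. This is a contradiction. ∎

## 4. Lower bounds

In this section $J$ is fixed, and the feedback may depend on it.

### 4.1. Scheduled feedback

A *scheduled feedback of order $r$* has the form
$$\dot\delta=\varphi(t,B,\dots,B^{(r)},q,\omega,\delta),\qquad m_{coils}=\psi(t,B,\dots,B^{(r)},q,\omega,\delta),$$
where $\delta\in\mathbb R^d$ and $d\ge0$ is arbitrary. The functions $\varphi,\psi$ are $C^2$ for $B\ne0$ and are $P$-periodic in $t$ for some $P>0$. They vanish at $(q,\omega,\delta)=(\bar q,0,\bar\delta)$ for a constant $\bar\delta$. Both laws of [1] have order zero, (7) and (9) have order two, and (10) has order three.

Put $p=2Jq_v$, $h=J\omega$ and $x=(p,h,\delta-\bar\delta)\in\mathbb R^N$. The linear approximation of the closed loop is
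$$\dot x=\mathcal A(t,B,\dots,B^{(r)})\,x .\tag{11}$$
We shall use only the continuity and periodicity of $\mathcal A$ and the identities
$$\dot p=h,\qquad B^T\dot h=0 .\tag{12}$$

The feedback *stabilizes* for a field if (11) is exponentially stable. This is equivalent to local exponential stability of the nonlinear loop [14, Theorem 4.15]. It *fails* for a field if the field is periodic, with period a multiple of $P$, and (11) has a Floquet multiplier outside the unit circle.

Given positive constants $b_-,b_+,b_1,b_2$, consider the bounds
$$b_-<\inf\|B\|,\qquad\sup\|B\|<b_+,\qquad \sup\|\dot B\|<b_1,\tag{13}$$
$$\sup\|\ddot B\|<b_2 .\tag{14}$$

**Theorem 7.** *Suppose a scheduled feedback of order $r$ stabilizes for a field $B^*$ satisfying (13), (14).*

*(a) If $r\le1$, it fails for some nonplanar field satisfying (13), (14).*

*(b) If $r\le2$ and $B^*$ is planar, it fails for some planar field that lies in the same plane and satisfies (13), (14).*

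*Proof.* Let $E=\mathbb R^3$ in case (a), and let $E$ be the plane of $B^*$ in case (b). Suppose the feedback fails for no field that spans $E$ and satisfies (13), (14). We shall construct a solution along $B^*$ that does not converge to zero.

A *path* is a $C^1$, piecewise $C^2$ function $B:[t_0,t_1]\to E$ satisfying (13), (14). It joins $y(t_0)$ to $y(t_1)$, where
$$y(t)=(t\bmod P,\ B(t),\ \dot B(t)).$$
Each path has an invertible transition matrix for (11). These matrices multiply when paths are concatenated.

A *rest point* is a triple $(t,B,0)$ with $B\in E$ and $b_-<\|B\|<b_+$. Any two rest points can be joined by moving slowly through this connected set and then waiting. Let $X$ be the set of triples $(t,B,v)$ that can be joined both to and from a rest point. Any two points of $X$ can be joined, and $X$ has three further properties.

- It is open in $(\mathbb R/P\mathbb Z)\times E\times E$, because the bounds are strict and do not involve $t$.
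- With $(t,B,v)$ it contains $(t,B,\sigma v)$ for $0\le\sigma\le1$, because paths can be slowed down.
- It contains $(t,B^*(t),\dot B^*(t))$ for all $t$. To see this, use $B^*(\sigma(t))$, with $\dot\sigma$ passing slowly between $0$ and $1$.

*Step 1. The transition matrix of every closed path has spectral radius at most one.*

A closed path extends to a periodic function whose period is a multiple of $P$. Its Fejér means converge to it in $C^1$. Their second derivatives obey (14) and converge almost everywhere. Adding arbitrarily small harmonics makes their values span $E$.

We obtain fields that eventually satisfy (13), (14), so their monodromy matrices have spectral radius at most one. These matrices converge to the transition matrix of the path, by dominated convergence and Gronwall's inequality. The claim follows from continuity of the spectral radius.

*Step 2. An invariant family of subspaces.*

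At a rest point $y=(t,B,0)$, let $M_y$ be the transition matrix of the constant path of duration $P$. Define row vectors by $\ell_yx=B^Th$ and $\ell_y'x=B^Tp/P$. By (12),
$$\ell_yM_y=\ell_y,\qquad \ell'_yM_y=\ell'_y+\ell_y .$$
Lemma 13 of the Appendix now gives subspaces $U(y)\subset\mathbb R^N$, $y\in X$, such that:

- the transition matrix of any path from $y$ to $y'$ maps $U(y)$ onto $U(y')$;
- $B^Th=0$ on $U(y)$ at every rest point $y$;
- at some rest point $y_0=(t_0,B_0,0)$, there is $x_0\in U(y_0)$ with $B_0^Tp_0\ne0$.

*Step 3. The identity $B^Th=0$ holds on $U(y)$ for every $y\in X$.*

Let $y=(t,B,v)$ and $x\in U(y)$. Choose $s>0$ so that $a=-v/s$ has norm less than $b_2$. Let $\varepsilon=s/l$, with $l$ a large integer.

Consider the following move. Go forward for time $\varepsilon$ along the path with second derivative $a$. Then go backward for time $\varepsilon$ along the path with second derivative $0$, solving (11) backward. This takes a point $(t,\beta,u)$ to
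$$\big(t,\ \beta-\tfrac12\varepsilon^2a,\ u+\varepsilon a\big).$$

Perform $l$ moves, starting from $(y,x)$. All points visited lie within $O(\varepsilon)$ of the compact segment $\{(t,B,\sigma v):0\le\sigma\le1\}\subset X$. For large $l$ they therefore lie in $X$, and the state stays in the corresponding subspaces $U$. The last point is a rest point. The total time is $2s$, so the state is bounded independently of $l$.

By (12), $\frac d{dt}(B^Th)=\dot B^Th$ on each leg. During one move, $\dot B$ and $h$ vary by $O(\varepsilon)$. The forward and backward changes in $B^Th$ therefore cancel up to $O(\varepsilon^2)$. The final value of $B^Th$ is zero, so its initial value is $O(l\varepsilon^2)=O(1/l)$. Letting $l\to\infty$ proves the claim.

*Step 4. The momentum $h$ is orthogonal to $E$ on every $U(y)$.*

Take $y=(t,B,v)\in X$ and $x\in U(y)$. Follow a short path with constant second derivative $a\in E$, where $\|a\|<b_2$. Step 3 and (12) give
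$$B^Th\equiv0,\qquad\dot B^Th\equiv0\tag{15}$$
along this path.

In case (a), differentiate the second identity at the initial time to get $a^Th+v^T\dot h=0$. Since $r\le1$, the initial value of $\dot h$ does not depend on $a$. Comparison with $a=0$ gives $a^Th=0$ for all small $a$, so $h=0$.

In case (b), choose $a$ with $B\times a\ne0$. At all times shortly after the initial one, $B\times\dot B\ne0$. Then $B$ and $\dot B$ span $E$, and (15) gives $h\perp E$. By continuity, this also holds at the initial time.

*Step 5. Conclusion.*

Join $y_0$ to $(0,B^*(0),\dot B^*(0))$ and continue along $B^*$. The solution starting at $x_0$ stays in the subspaces $U$. By (12) and Step 4,
$$\frac d{dt}(B_0^Tp)=B_0^Th=0 .$$
Thus $B_0^Tp$ is a nonzero constant. This contradicts exponential stability for $B^*$. ∎

Combining Theorems 2, 6 and 7 gives the exact orders.

**Corollary 8.** *Fix any $J=J^T>0$. The least order of a scheduled feedback that stabilizes for all nonplanar fields is two. The least order of one that stabilizes for all fields satisfying (2) is three.*

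**Remark 9.** Steps 1–3 also apply with $E=\mathbb R^3$ to any order-two law that stabilizes for all nonplanar fields. By (15), such a law has a nonzero invariant family of subspaces on which $h$ is parallel to $B\times\dot B$ wherever that vector is nonzero. For (7), the subspaces $w=0$ in (8) form such a family.

### 4.2. Feedback with finite memory

One might try to recover $\ddot B$ from past measurements. Fix $L>0$ and write $B_t(s)=B(t+s)$ for $-L\le s\le0$. Let $\mathcal H\subset C^1([-L,0],\mathbb R^3)$ be the set of histories satisfying (13). Replace (11) by
$$\dot x=\mathcal A(t,B_t)\,x,\tag{16}$$
still subject to (12). Assume that $\mathcal A$ is $P$-periodic in $t$, and continuous and bounded on $\mathbb R\times\mathcal H$. This covers scheduling on moving averages and on finite differences with a fixed step.

**Theorem 10.** *If (16) stabilizes for one field satisfying (13), then it fails for some nonplanar field satisfying (13).*

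*Proof.* Suppose not. Take $X=(\mathbb R/P\mathbb Z)\times\mathcal H$. Paths are now $C^1$ functions on $[t_0-L,t_1]$ satisfying (13), and rest points are those with constant history. Since (14) is not imposed, $\dot B$ can be brought to any value of norm less than $b_1$ in an arbitrarily short time. Hence any two points of $X$ can be joined. Steps 1 and 2 above apply, using only $C^1$ convergence in Step 1.

Let $x\in U(y)$. Stop the field within time $\varepsilon$ and then hold it constant for time $L$. The quantity $B^Th$ changes by $O(\varepsilon)$ during the stop and is conserved afterward. It ends at zero, because a rest point is reached. So $B^Th=0$ on every $U(y)$, and differentiation gives $\dot B^Th=0$ there.

Starting again from $(y,x)$, bring $\dot B$ within time $\varepsilon$ to any $v$ with $\|v\|<b_1$. Because $\mathcal A$ is bounded, $h$ changes by $O(\varepsilon)$. Letting $\varepsilon\to0$ gives $v^Th=0$. Hence $h=0$ on every $U(y)$, and Step 5 gives the contradiction. ∎

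**Remark 11.** The destabilizing fields of Theorems 7 and 10 need not be dipole fields. The theorems do not cover aperiodic gain schedules. Nor do they cover controller states that keep evolving while the spacecraft rests at the target, such as the Riccati state in [8].

## 5. Example

We compare the laws analytically on a field turning on a cone. Let $J=jI$, $e_3=(0,0,1)^T$, and
$$B(t)=b\,e^{nte_3^\times}\beta,\qquad\beta=(\sin\gamma,0,\cos\gamma)^T,$$
with $b,n>0$ and $0<\gamma<\pi/2$. This field is nonplanar.

The state feedback of [1] is $m_{coils}=-A(q)B\times(\epsilon^2k_1q_v+\epsilon k_2\omega)$. Its linear approximation is
$$\ddot q_v=-\Big(I-\frac{BB^T}{b^2}\Big)(\kappa_1 q_v+\kappa_2\dot q_v),\qquad \kappa_1=\frac{\epsilon^2k_1b^2}{2j},\quad \kappa_2=\frac{\epsilon k_2b^2}{j}.$$
A nonzero solution $q_v=e^{st}e^{nte_3^\times}v$ exists whenever $s$ is a real root of the monic polynomial
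$$\Delta(s)=\det\big[S^2+(I-\beta\beta^T)(\kappa_1 I+\kappa_2S)\big],\qquad S=sI+ne_3^\times .$$
At $s=0$, adding $\cot\gamma$ times the third row to the first turns the first row into $(-n^2,0,0)$. Hence
$$\Delta(0)=\kappa_1 n^2(n^2-\kappa_1)\sin^2\gamma .$$
So $\Delta$ has a positive root whenever $\epsilon^2k_1b^2>2jn^2$. Whatever its gains, this law is unstable for a sufficiently light spacecraft or a sufficiently slow field. Laws (7) and (9), with any fixed positive gains, stabilize for all $j$, $b$ and $n$.

By Lemma 1, laws (7) and (9) also apply to the case study of [1], a circular orbit at 450 km and $87^\circ$ inclination. The range 17–27 kg m² used there for the principal moments can be replaced by any positive values without changing the gains.

## 6. Conclusions

In nonplanar fields, local exponential attitude stabilization by magnetorquers needs neither a small gain nor inertia bounds, with or without rate measurements. For scheduled feedback that must serve all such fields, the exact price is two time derivatives of the field. If planar fields must be served too and the inertia is known, the price is three.

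We have not determined whether a scheduled law of some finite order can serve all planar fields and all inertia matrices at once. Estimates of the decay rate and of the region of attraction of the new laws also remain to be found.

## Appendix

The first lemma is a case of the classical persistent excitation results of Morgan and Narendra [16]. We include a direct proof.

**Lemma 12.** *Let $G(t)$ be a trigonometric polynomial matrix with three rows such that $G^Tv\equiv0$ only for $v=0$. Let $D=\chi G$ with $\chi\in\{\chi_1,\chi_2\}$, and let $M=M^T>0$ and $\alpha>0$. Then the following systems are exponentially stable:*

*(i) $M\dot x=-DD^Tx$;*

*(ii) $M\dot x=Dz$, $\ \dot z=-\alpha z-D^Tx$.*

*Proof.* Consider vector trigonometric polynomials $u$ with a fixed finite set of frequencies. By analyticity, $(\int_0^P\chi^2\|u\|^2)^{1/2}$ is a norm on this finite-dimensional space. It is equivalent to the Euclidean norm of the complex Fourier coefficients, which is invariant under time shifts. Applying this to the shifts of $G^Tv$ gives $c_0>0$ such that
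$$\int_{I_k}\|D^Tv\|^2dt\ge c_0\|v\|^2,\qquad I_k=[kP,(k+1)P],\tag{17}$$
for all $k$ and $v$.

Let $V=\frac12x^TMx$ in case (i), and add $\frac12\|z\|^2$ in case (ii). Then $\dot V=-\|D^Tx\|^2$ or $\dot V=-\alpha\|z\|^2$, respectively. Let $\Lambda$ be the decrease of $V$ over $I_k$, and put $x_0=x(kP)$ and $u=D^Tx_0$. Below, $C$ denotes constants independent of $k$ and of the solution.

The Cauchy–Schwarz inequality gives $\|x-x_0\|\le C\sqrt\Lambda$ on $I_k$. In case (i), it follows that $\int_{I_k}\|u\|^2\le C\Lambda$. In case (ii), we have $u=-\dot z-\alpha z-D^T(x-x_0)$, and $u$ vanishes at both ends of $I_k$. Integration by parts gives
$$\int_{I_k}\|u\|^2=\int_{I_k}(\dot u-\alpha u)^Tz-\int_{I_k}u^TD^T(x-x_0)\le C\|x_0\|\sqrt\Lambda .$$

In both cases, (17) yields $\|x_0\|\le C\sqrt\Lambda$, and hence $\int_{I_k}V\le C\Lambda$. Since $V$ is nonincreasing, $PV((k+1)P)\le C\Lambda$. Therefore
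$$V((k+1)P)\le\frac{C}{C+P}\,V(kP),$$
which proves the lemma. ∎

The second lemma uses the classical trace description of the radical of a matrix algebra. It is related to the reducibility of marginally unstable switched systems [17]. We need one consequence of Levitzki's theorem [18]: in a multiplicative semigroup of nilpotent $N\times N$ matrices, every product of $N$ elements is zero.

**Lemma 13.** *For $y,y'$ in a set $X$, let $\mathcal S(y',y)$ be nonempty sets of invertible real $N\times N$ matrices such that*
$$\mathcal S(y'',y')\,\mathcal S(y',y)\subset\mathcal S(y'',y).$$
*Assume that every element of every $\mathcal S(y,y)$ has spectral radius at most one. For each $y$ in a nonempty subset $X_0$, suppose there are $M_y\in\mathcal S(y,y)$ and row vectors $\ell_y\ne0$ and $\ell'_y$ with*
$$\ell_yM_y=\ell_y,\qquad\ell'_yM_y=\ell'_y+\ell_y .$$
*Then there are subspaces $U(y)$, $y\in X$, such that:*

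1. *$\Phi U(y)=U(y')$ for all $\Phi\in\mathcal S(y',y)$;*
2. *$\ell_y$ vanishes on $U(y)$ for all $y\in X_0$;*
3. *$\ell'_y$ does not vanish on $U(y)$ for some $y\in X_0$.*

*Proof.* Let $\mathfrak A_y$ be the linear span of $\mathcal S(y,y)$. It is an algebra. By the Cayley–Hamilton theorem, it contains $I$ and the inverses of the elements of $\mathcal S(y,y)$.

Take $\Phi\in\mathcal S(y',y)$, $\Psi\in\mathcal S(y,y')$ and $Y\in\mathcal S(y,y)$. Then
$$\Phi Y\Phi^{-1}=(\Phi Y\Psi)(\Phi\Psi)^{-1}\in\mathfrak A_{y'} .$$
By symmetry the two algebras have equal dimension, so conjugation by $\Phi$ maps $\mathfrak A_y$ onto $\mathfrak A_{y'}$. It also maps the ideal
$$\mathfrak R_y=\{Z\in\mathfrak A_y:\ \operatorname{tr}(ZY)=0\text{ for all }Y\in\mathfrak A_y\}$$
onto $\mathfrak R_{y'}$. Each $Z\in\mathfrak R_y$ satisfies $\operatorname{tr}Z^k=0$ for all $k\ge1$, and is therefore nilpotent.

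Put $U_0(y)=\mathbb R^N$, and let $U_{i+1}(y)$ be the span of $\mathfrak R_yU_i(y)$. Each family $U_i$ has property 1. By Levitzki's theorem, $U_N(y)=\{0\}$.

For $y\in X_0$, let $Q$ be the spectral projection of $M_y$ at the eigenvalue $1$. It is a real polynomial in $M_y$. Put $Z_y=(M_y-I)Q$, a nilpotent element of $\mathfrak A_y$.

Fix $Y\in\mathfrak A_y$. The matrix $QY$ is a linear combination of elements of $\mathcal S(y,y)$, and all elements of that semigroup have trace at most $N$ in modulus. So $\operatorname{tr}(M_y^kQY)$ is bounded in $k\ge0$. It is also a polynomial in $k$, because $M_y^kQ=(I+Z_y)^kQ$. Hence it is constant, and comparing $k=0$ with $k=1$ gives $\operatorname{tr}(Z_yY)=0$. Thus $Z_y\in\mathfrak R_y$. Moreover,
$$\ell'_yZ_y=\ell_yQ=\ell_y .$$

Let $i$ be the largest index such that $\ell_y$ is nonzero on $U_i(y)$ for some $y\in X_0$. Then $0\le i<N$. Set $U=U_{i+1}$. Property 2 holds by maximality. If $x\in U_i(y)$ and $\ell_yx\ne0$, then $Z_yx\in U(y)$ and $\ell'_yZ_yx=\ell_yx\ne0$. This proves property 3. ∎

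## References

[1] F. Celani, Robust three-axis attitude stabilization for inertial pointing spacecraft using magnetorquers, Acta Astronautica 107 (2015) 87–96; arXiv:1411.2756.

[2] E. Silani, M. Lovera, Magnetic spacecraft attitude control: a survey and some new results, Control Engineering Practice 13 (2005) 357–371.

[3] M. Lovera, A. Astolfi, Spacecraft attitude control using magnetic actuators, Automatica 40 (2004) 1405–1414.

[4] M. Lovera, A. Astolfi, Global magnetic attitude control of inertially pointing spacecraft, Journal of Guidance, Control, and Dynamics 28 (2005) 1065–1067.

[5] F. Della Rossa, M. Bergamasco, M. Lovera, Bifurcation analysis of the attitude dynamics for a magnetically controlled spacecraft, in: IEEE Conference on Decision and Control, 2012, pp. 1154–1159.

[6] F. Celani, Spacecraft attitude stabilization with piecewise-constant magnetic dipole moment, arXiv:1505.04000 (2015).

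[7] G. Cruz, D. S. Bernstein, Retrospective cost adaptive control of spacecraft attitude using magnetic actuators, in: AIAA Guidance, Navigation, and Control Conference, 2013.

[8] A. Weiss, I. Kolmanovsky, D. S. Bernstein, Forward-integration Riccati-based feedback control of magnetically actuated spacecraft, AIAA Paper 2012-5042.

[9] N. Petit, I. Sarras, A generalized control law for uniform, global and exponential magnetic detumbling of rigid spacecraft, in: IFAC World Congress, 2020.

[10] J. B. Willis, P. R. M. Fisch, A. Seletskiy, Z. Manchester, Building a better B-dot: fast detumbling with non-monotonic Lyapunov functions, arXiv:2407.02724 (2024).

[11] M. Yu. Ovchinnikov, D. S. Roldugin, V. I. Penkov, S. S. Tkachev, Y. V. Mashtakov, Fully magnetic sliding mode control for acquiring three-axis attitude, Acta Astronautica 121 (2016) 59–62.

[12] A. Chaillet, Y. Chitour, A. Loría, M. Sigalotti, Uniform stabilization for linear systems with persistency of excitation: the neutrally stable and the double integrator cases, Mathematics of Control, Signals, and Systems 20 (2008) 135–156.

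[13] Y. Chitour, M. Sigalotti, On the stabilization of persistently excited linear systems, SIAM Journal on Control and Optimization 48 (2010) 4032–4055.

[14] H. K. Khalil, Nonlinear Systems, 3rd ed., Prentice Hall, 2002.

[15] F. Lizarralde, J. T. Wen, Attitude control without angular velocity measurement: a passivity approach, IEEE Transactions on Automatic Control 41 (1996) 468–472.

[16] A. P. Morgan, K. S. Narendra, On the uniform asymptotic stability of certain linear nonautonomous differential equations, and On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$ with skew symmetric matrix $B(t)$, SIAM Journal on Control and Optimization 15 (1977) 5–24 and 163–176.

[17] Y. Chitour, P. Mason, M. Sigalotti, On the marginal instability of linear switched systems, Systems & Control Letters 61 (2012) 747–757.

[18] H. Radjavi, P. Rosenthal, Simultaneous Triangularization, Springer, 2000.
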